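# The Optimal Relaxation of Minimum Enclosing Ball Validity: Tight Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregation rule satisfies $c$-MEB validity if its output lies in the minimum enclosing ball (MEB) of the honest vectors, inflated by a factor $c$. Cambus, Melnyk, Milentijević and Schmid showed that $c<\sqrt2$ is achievable for $n$ clients of which $t<n/2$ are Byzantine. Their rule enumerates all subsets of $n-t$ clients. For small $t/n$, the best known dimension-free guarantee is $c=1+O(t^2/n^2)$, given by the geometric median.

We determine the true rate. For $t\ge400$ and dimension $d\ge110n/t$, the optimal factor is $1+(t/n)^{\Theta(\log n/\log t)}$. More precisely, for each fixed integer $h\ge1$ and $t^h\le n\le t^{h+1}$, it is $1+\Theta(t^{h(h+1)}/n^{2h})$. Thus the geometric median has the optimal order only up to $n\approx t^2$, and the rate changes again at every further power of $t$. The upper bound holds in every dimension and is attained by a deterministic polynomial-time rule.

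## 1 Introduction

In Byzantine-tolerant federated learning, a server combines $n$ vectors in $\mathbb R^d$, of which up to $t$ are chosen by an adversary. A *validity condition* prescribes a region, determined by the honest vectors, that must contain the result. The convex hull of the honest vectors can be guaranteed only if $n>(d+1)t$ [4]. Cambus et al. [1] therefore proposed *$c$-MEB validity*, where the region is the honest minimum enclosing ball with its radius multiplied by $c$.

Let $c^*=c^*(n,t,d)$ be the smallest achievable factor. The main theorem of [1] states that, for $n>2t$,
$$c^*\le 1+\frac{k-1}{k+1+\sqrt{2(k+1)k}}=\sqrt{\frac{2k}{k+1}},\qquad k=\min\Big\{d,\tbinom nt-1\Big\}.$$
Its authors leave two questions open: how small the factor really is in high dimension, and whether the enumeration of subsets can be avoided.

This work addresses both. The answers are expressed through the function
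$$\Phi(n,b)=\prod_{j\ge1}\min\Big\{1,\frac{b^j}{n}\Big\}^2 .$$
The first factor of $\Phi(n,t)$ is the known rate $t^2/n^2$. The remaining factors are the improvement.

**Our contributions:**

1. **A smaller factor, in polynomial time.** For all $n>2t$ and all $d$, we give a polynomial-time rule with
$$c^2=1+\min\{1,\,3\Phi(n,15t)\}$$
(Theorem 5.5). For $n\ge15t$, this is at most $1+3(15t/n)^{\log n/\log(15t)}$.

2. **Matching lower bounds.** Let $t\ge400$ and $d\ge110n/t$. For an absolute constant $C$, every rule has $c^2\ge1+(t/n)^{C\log n/\log t}$ (Theorem 4.2). If also $t\ge10\ln^2n$, every rule has $c^2\ge1+\Phi(n,t/C)$ (Theorem 4.3). The assumption on $d$ is necessary up to the constant, since $c^*=1$ when $d<n/t-1$.

3. **A separation from the geometric median.** In Section 6, we derive the rates stated in the abstract. We also show that the geometric median cannot attain them when $n/t^2\to\infty$.

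The table compares the guarantees on $c-1$ in high dimension.

| Regime | [1] | Ball inflation [2] | Geometric median [3] | This work (tight) |
|---|---|---|---|---|
| $n=t^2$ | $O(1)$ | $O(t^{-1})$ | $O(t^{-2})$ | $\Theta(t^{-2})$ |
| $n=t^3$ | $O(1)$ | $O(t^{-2})$ | $O(t^{-4})$ | $\Theta(t^{-6})$ |
| $n=t^4$ | $O(1)$ | $O(t^{-3})$ | $O(t^{-6})$ | $\Theta(t^{-12})$ |
| fixed $t\ge400$ | $O(1)$ | $O(n^{-1})$ | $O(n^{-2})$ | $n^{-\Theta(\log n)}$ |

## 2 Background and Related Work

**Relaxation factors.** Milentijević and Schmid [2] prove that if every $\beta$ balls of a finite family intersect, then all of them intersect after inflation by $\sqrt{\beta/(\beta-1)}$. Taking $\beta=\lceil n/t\rceil-1$ gives $c^*\le1+O(t/n)$. A lemma of Minsker [3, Lemma 2.1] implies that the geometric median satisfies $c$-MEB validity with $c=(1-\alpha)/\sqrt{1-2\alpha}$, where $\alpha=t/n$.

These arguments, like that of [1], apply to every ball that contains $n-t$ inputs. We additionally use that the center of a *minimum* enclosing ball lies in the convex hull of the inputs.

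**Tools from geometry and optimization.** Pirahmad, Polyanskii and Vasilevskii [5] show that a red–blue matching with the largest sum of squared lengths has intersecting diametral balls. Our Lemma 5.1, which we use only for bounded $n/t$, is a direct application of their result.

Our main rule combines the classical dual description of the MEB by a distribution of maximum variance [6] with a lifting in the style of Sherali and Adams [7]. Its analysis bounds a rank from below by means of a trace, after rescaling the matrix. This method is familiar from work on design matrices and approximate Sylvester–Gallai theorems [8, 9]. We prove the version that we need.

## 3 Model

A server receives $p_1,\dots,p_n\in\mathbb R^d$ and knows that at most $t$ senders are Byzantine, where $1\le t<n/2$. Vector norms are Euclidean unless indicated otherwise.

A *candidate set* is a set $H\subseteq[n]$ with $|H|\ge n-t$. Its *candidate ball* is the minimum enclosing ball of $\{p_i:i\in H\}$, with center $o_H$ and radius $r_H$. Every candidate set could be the set of honest nodes, so the condition of [1] takes the following form.

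**Definition 3.1 ($c$-MEB validity).** A rule satisfies $c$-MEB validity if, on every input, its output $y$ satisfies $\|y-o_H\|\le c\,r_H$ for every candidate set $H$. We write $c^*(n,t,d)$ for the infimum of all $c\ge1$ for which such a rule exists.

Our upper bound covers all candidate sets. Our lower bounds use only sets of size exactly $n-t$.

We rely on two standard results. The first is that convex quadratic programs with rational data and linear constraints can be solved exactly in polynomial time [10]. Running times accordingly refer to rational inputs. The second is the optimality condition for the MEB.

**Fact 3.2 (see [6]).** A ball containing a finite set $S$ is the minimum enclosing ball of $S$ if and only if its center is a convex combination of points of $S$ on its boundary.

## 4 Necessary conditions for $c$-MEB validity

We first show how to turn a system of linear inequalities into an input whose candidate balls have no common point. We then give two such systems, both indexed by a tree.

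The *size* of an affine function $\ell$ is $\sigma(\ell)=1+|\ell(0)|+\|\nabla\ell\|$.

**Lemma 4.1.** Consider finitely many points of $\mathbb R^m$, called states, a point $\bar x$ in their convex hull, and a finite list of nonconstant affine functions of size at most $M$. Repetitions in the list are allowed. Assume the following.

- (a) At each state, at most $t/2-1$ of the functions are negative.
- (b) All but at most $t/2-1$ of the functions satisfy $\ell(\bar x)\le-2$.
- (c) Each state can be written as $x=\sum_\ell\alpha_\ell\nabla\ell$, where $\alpha_\ell\ge0$, $\alpha_\ell=0$ unless $\ell(x)=0$, and $\sum_\ell\alpha_\ell\sigma(\ell)^2\le1/4$.
- (d) The list has at least $n$ members. At most $n/4-2$ of them are *used*, meaning that they have a positive coefficient in (c) for some state.

Then $c^*(n,t,d)^2\ge1+1/(2M^2)$ for all $d\ge m+1$.

*Proof.* We work in $\mathbb R\times\mathbb R^m\subseteq\mathbb R^d$ and set $\rho=3/(4M^2)$. Take a center $o_x=(1,x)$ for each state $x$, and one further center $\bar o=-(1,\bar x)$. For each center $o$, let $B_o$ be the ball around $o$ with squared radius $r_o^2=\|o\|^2-\rho$. By (c), states have norm at most $1/4$. Hence $1/4\le r_o^2\le17/16$.

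Define
$$z_\ell=(1+\ell(0),\nabla\ell),\qquad z_+=(1,0),\qquad z_-=\bar o/\|\bar o\|^2 .$$
These vectors are nonzero and have norm at most $M$. They satisfy
$$\langle z_\ell,o_x\rangle=1+\ell(x),\quad\langle z_\ell,\bar o\rangle=-1-\ell(\bar x),\quad\langle z_+,o_x\rangle=\langle z_-,\bar o\rangle=1.\tag{1}$$
For each such vector $z$, create the two points $\tau z$ with
$$\tau=\frac{1\pm\sqrt{1-\rho\|z\|^2}}{\|z\|^2}>0 .$$
Both values solve $\tau^2\|z\|^2+\rho=2\tau$, so
$$\|\tau z-o\|^2-r_o^2=2\tau\,(1-\langle z,o\rangle).$$
Thus both points lie in $B_o$ if $\langle z,o\rangle\ge1$, and on its boundary if equality holds. By (1), (a) and (b), each ball misses at most $2(t/2-1)+2=t$ of the created points.

Call a point *essential* if it comes from $z_+$, $z_-$ or a used function. We claim that each center is a convex combination of essential points on the boundary of its ball.

Since $\rho\|z\|^2\le3/4$, the segment between the two points of $z$ contains $sz/\|z\|^2$ for every $s\in[1/2,3/2]$. This proves the claim for $\bar o=z_-/\|z_-\|^2$. For a state $x$, condition (c) gives
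$$o_x=\alpha_+z_++\sum_\ell\alpha_\ell z_\ell,\qquad\alpha_+=1-\sum_\ell\alpha_\ell(1+\ell(0))\in[3/4,5/4].$$
Abbreviate this as $o_x=\sum_z\alpha_zz$. Then $s=\sum_z\alpha_z\|z\|^2$ lies in $[3/4,3/2]$, and
$$o_x=\sum_z\frac{\alpha_z\|z\|^2}{s}\cdot\frac{sz}{\|z\|^2}.$$
Every $z$ with $\alpha_z>0$ has $\langle z,o_x\rangle=1$, which proves the claim.

By (d), there are at most $n/2\le n-t$ essential points. Form an input of exactly $n$ created points that includes all essential ones. Each $B_o$ contains at least $n-t$ of these inputs. Choose $n-t$ of them that include all essential points in $B_o$. By Fact 3.2, their minimum enclosing ball is $B_o$.

Finally, the origin is in the convex hull of the centers. So for every $y\in\mathbb R^d$, some center has $\langle y,o\rangle\le0$. For this center,
$$\|y-o\|^2\ge\|o\|^2=r_o^2+\rho\ge\Big(1+\frac1{2M^2}\Big)r_o^2.\qquad\square$$

**The tree.** Assume $t\ge400$, $n>2t$ and $d\ge110n/t$. Let $q=\lfloor t/8\rfloor$, so that $q\ge\max\{50,t/9\}$. Choose $h\ge1$ with $q^h<n\le q^{h+1}$.

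The root, on level $0$, has $k_1=\lceil n/q^h\rceil\in[2,q]$ children. The nodes on levels $1,\dots,h$ are called *inner*, and each has $q$ children. The nodes on level $h+1$ are leaves, and there are at least $n$ of them. We write $b^\uparrow$ for the parent of $b$.

Level $j\ge1$ has $k_j=k_1q^{j-1}\le2n/q^{h+1-j}$ nodes. The number $N$ of inner nodes therefore satisfies $2h\le N\le4n/q$.

Both systems below contain a function for every non-root node. Both have at most $3N+3$ coordinates and at most $3N+3$ used functions. Since
$$3N+3\le0.24n+3\le n/4-2\quad\text{and}\quad3N+4\le108n/t+4\le d,$$
condition (d) and the dimension requirement hold. It remains to check (a), (b) and (c). Note that $2q+1\le t/2-1$.

**Theorem 4.2.** There is an absolute constant $C$ such that, for $t\ge400$, $n>2t$ and $d\ge110n/t$,
$$c^*(n,t,d)^2\ge1+(t/n)^{C\log n/\log t}.$$

*Proof.* Let $K=200N$, and take a coordinate $x_b$ for each inner node $b$. For $b$ on level $j$, put $\hat x_b=K^{2j}x_b$. For the root, put $\hat x_{\rm root}=1$. Let $I_b=\hat x_{b^\uparrow}-\hat x_b$ for inner $b$, and $I_b=0$ for the root and the leaves. Every non-root node $b$ receives the function
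$$\ell_b=-I_b/K-K\,I_{b^\uparrow}.$$
On level $j$, its size is at most $1+2K^{2j-1}+2K^{2j-1}\le5K^{2j-1}$.

For each inner node $a$, the state $x^a$ has $\hat x_b=0$ on the subtree rooted at $a$ and $\hat x_b=1$ elsewhere. Then $I_b(x^a)$ is $1$ if $b=a$ and $0$ otherwise. Only the functions of $a$ and its children are negative at $x^a$, which gives (a).

Let $\bar x$ be the average of the states. Every node $b$ on a level $j\ge2$ has $\ell_b(\bar x)\le-K/N\le-2$, which gives (b).

For (c), fix $x=x^a$. Let $W_b$ be the sum of the squared coordinates of $x$ over the subtree rooted at $b$. Then
$$x=\sum_bW_b\,(-\nabla I_b).$$
Indeed, for $b$ on level $j$, coordinate $b$ of the right side is $K^{2j}x_b^2=x_b$. Set $\alpha_b=0$ on the leaves, and define from the bottom up
$$\alpha_b=KW_b-K^2\sum_{e:\,e^\uparrow=b}\alpha_e .$$
Collecting the coefficient of each $\nabla I_b$ shows that $\sum_b\alpha_b\nabla\ell_b=x$.

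On the subtree of $a$ we have $W_b=\alpha_b=0$. Any other inner node $b$, on level $j$, has $\ell_b(x)=0$ and
$$W_b=K^{-4j}+\sum_{e^\uparrow=b}W_e,\qquad\sum_{e^\uparrow=b}W_e\le NK^{-4j-4}.$$
Induction gives $0\le\alpha_b\le KW_b\le2K^{1-4j}$, because the subtracted term in $\alpha_b$ is at most $K^3NK^{-4j-4}\le W_b$. Hence
$$\sum_b\alpha_b\sigma(\ell_b)^2\le N\cdot50/K=1/4.$$

Lemma 4.1 with $M=5K^{2h+1}$ gives $(c^*)^2-1\ge K^{-7h}$. To finish, note that $K\le7200n/t\le(n/t)^{14}$ and $h\le2\log n/\log t$. $\square$

The next system is sharper because each state uses the function of only one tree node. It needs a larger $t$ in order to give every inner node its own tag.

**Theorem 4.3.** There is an absolute constant $C$ such that, for $t\ge\max\{400,10\ln^2n\}$, $n>2t$ and $d\ge110n/t$,
$$c^*(n,t,d)^2\ge1+\Phi(n,t/C).$$

*Proof.* Let $g=2h+2$. Since $g\le4h<4\ln n/\ln50$, we have $g^2\le t/9\le q$. Put $L=\min\{q,N+g\}\le2N+2$. Then $\binom Lg\ge N$. This is clear if $L=N+g$, and otherwise $\binom qg\ge(q/g)^g\ge q^{h+1}\ge N$. Assign distinct $g$-element sets $A_b\subseteq[L]$ to the inner nodes.

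Set
$$\kappa=\frac1{100g},\qquad M_1=100g,\qquad M_{j+1}=600\,g\,h\,k_jM_j,\qquad\gamma_j=\frac\kappa{M_j}.$$
The coordinates are $w_i$ for $i\in[L]$, and $u_b$ for the root and the inner nodes $b$. For an inner node $a$ on level $j$, the state $x^a$ has
$$w_i=\kappa\ \ (i\in A_a),\qquad u_a=\gamma_j,\qquad u_{a^\uparrow}=-\gamma_j,$$
and all its other coordinates are zero.

For inner $b$, let $T_b=\sum_{i\in A_b}w_i-(g-1)\kappa$. This equals $\kappa$ at $x^b$ and lies in $[-g\kappa,0]$ at every other state. The functions are
$$\begin{aligned}
\ell_i&=w_i-\kappa&&\text{for }i\in[L],\\
\ell_b&=M_j(u_b-u_{b^\uparrow})-2T_b&&\text{for inner }b\text{ on level }j,\\
\ell_b&=-M_{h+1}u_{b^\uparrow}&&\text{for leaves }b.
\end{aligned}$$
We have $\sigma(\ell_i)\le3$. On level $j$ we have $\sigma(\ell_b)\le1+2g\kappa+\sqrt{2M_j^2+4g}\le2M_j$.

*Condition (a).* We have $\ell_a(x^a)=0$. For $b\ne a$, the value $\ell_b(x^a)$ can be negative only if $u_b<0$ or $u_{b^\uparrow}>0$. This means that $b$ is the parent or a child of $a$. Counting the $\ell_i$ as well, at most $2q+1$ functions are negative.

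*Condition (b).* Define $\bar x$ by giving weight $1/(hk_j)$ to each state of level $j$. For an inner node $a$ on level $j$,
$$\bar u_a\ge\frac{\gamma_j-\gamma_{j+1}}{hk_j}\ge\frac{\gamma_j}{2hk_j},$$
so $M_{j+1}\bar u_a\ge3$. Every child $b$ of $a$ therefore satisfies $\ell_b(\bar x)\le\kappa+2g\kappa-3\le-2$. Only the $\ell_i$ and the functions of level $1$ remain, and there are at most $2q$ of them.

*Condition (c).* For $a$ on level $j$, put $\alpha=\kappa/M_j^2$. Then
$$x^a=\alpha\nabla\ell_a+\sum_{i\in A_a}(\kappa+2\alpha)\nabla\ell_i .$$
All functions appearing here vanish at $x^a$. The weighted sum of their squared sizes is at most $4\kappa+18g\kappa<1/4$.

We apply Lemma 4.1 with $M=2M_{h+1}$. Since $\Phi(n,q)=\prod_{j=1}^h(q^j/n)^2$,
$$M=200g\,(600gh)^h\prod_{j=1}^hk_j\le200g\,(1200gh)^h\,\Phi(n,q)^{-1/2}.$$
As $g\le4h$, there is an absolute constant $C_1$ with
$$\frac1{2M^2}\ge C_1^{-h(h+1)}\Phi(n,q)=\prod_{j=1}^h\Big(\frac{(q/C_1)^j}{n}\Big)^2\ge\Phi(n,q/C_1).$$
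The function $\Phi$ is nondecreasing in its second argument, so $C=9C_1$ works. $\square$

## 5 Efficient algorithm for $c$-MEB validity

Throughout this section, $\varepsilon=\Phi(n,15t)$. We begin with a simple rule for the case that $\varepsilon$ is large.

**Lemma 5.1.** For $n>2t$, $\sqrt2$-MEB validity can be satisfied in polynomial time.

*Proof.* Find a permutation $\pi$ maximizing $\sum_i\|p_i-p_{\pi(i)}\|^2$, which is an assignment problem. Output the minimizer $y$ of $\max_i\langle p_i-y,p_{\pi(i)}-y\rangle$, which is given by a convex quadratic program.

The minimum value $\omega$ is at most $0$, by the following argument from [5]. Translate so that $y=0$. By optimality of $y$, there is a distribution on the indices attaining the maximum with $\mathbb E[p_i+p_{\pi(i)}]=0$. By optimality of $\pi$, we have $\langle p_i-p_j,p_{\pi(i)}-p_{\pi(j)}\rangle\le0$ for all $i,j$. Averaging over independent $i,j$ gives $\omega\le\langle\mathbb Ep_i,\mathbb Ep_{\pi(i)}\rangle\le0$.

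Thus $y$ lies in every ball with diameter $[p_i,p_{\pi(i)}]$. A candidate set $H$ has more than $n/2$ elements, so it contains both $i$ and $\pi(i)$ for some $i$. With the origin at $o_H$, the parallelogram law gives
$$\|y\|\le\tfrac12\|p_i+p_{\pi(i)}\|+\tfrac12\|p_i-p_{\pi(i)}\|\le\sqrt{\|p_i\|^2+\|p_{\pi(i)}\|^2}\le\sqrt2\,r_H.\qquad\square$$

For small $\varepsilon$, we replace the family of candidate balls by a single polyhedron $\mathcal Q$. Its variables are a probability vector $\mu\in\mathbb R^n$, a number $\theta\ge0$, and, for each $i\in[n]$, a vector $\mu^i\in\mathbb R^n_{\ge0}$ and a number $\theta_i$. Define the linear expressions
$$f_j=\sum_l\mu_l\|p_l-p_j\|^2-\theta,\qquad X_{ij}=\sum_l\mu^i_l\|p_l-p_j\|^2-\theta_i .$$
The constraints of $\mathcal Q$ are
$$\sum_i\mu^i_l\le t\mu_l\quad\text{for all }l,\tag{2}$$
$$\sum_i|X_{ij}|\le t\,(2X_{jj}-f_j)\quad\text{for all }j.\tag{3}$$
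With $n^2$ auxiliary variables for the absolute values, this is a linear system of polynomial size. We also write
$$y(\mu)=\sum_l\mu_lp_l,\qquad v(\mu)=\sum_l\mu_l\|p_l\|^2-\|y(\mu)\|^2 .$$
The variance $v$ is a concave quadratic function. Both $\mathcal Q$ and $v$ are unchanged when the input is translated.

> **Algorithm 1: Lifted-MEB**
> 1. If $\varepsilon>1/3$, return the point from Lemma 5.1.
> 2. Otherwise, maximize $(1-\varepsilon)v(\mu)-\theta$ over $\mathcal Q$, and return $y(\mu)$ for a maximizer.

The analysis alternates between two observations. If the inputs are close to a $k$-dimensional subspace, then the constraints force all but $O(tk)$ of them to be $k$ times closer to a single point. The exceptional inputs then span a new subspace, to which *all* inputs are this much closer. The first observation rests on a trace inequality.

**Lemma 5.2.** Let $Y$ be a real square matrix with $\sum_i|Y_{ij}|\le1$ for every $j$. Suppose that $Y_{ij}=R_{ij}+\langle a_i,z_j\rangle$ for a matrix $R$ and vectors $a_i,z_j$ with $\|z_j\|\le1$. Then
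$$\operatorname{tr}Y\le\sqrt2\,\Big(\operatorname{rank}R+\sum_i\|a_i\|\Big).$$

*Proof.* Choose numbers $\alpha_i>\|a_i\|$, and let $|Y|$ be the entrywise absolute value of $Y$. This matrix does not increase $\ell_1$ norms, so $w=\sum_{s\ge0}(|Y|/2)^s\alpha$ converges. We have $\sum_iw_i\le2\sum_i\alpha_i$, and coordinatewise $w\ge\alpha$ and $|Y|w\le2w$.

Put $\tilde Y_{ij}=Y_{ij}\sqrt{w_j/w_i}$, and define $\tilde R$ in the same way. This scaling preserves trace and rank. For unit vectors $\xi,\zeta$, Cauchy–Schwarz gives
$$|\xi^{\mathsf T}\tilde Y\zeta|^2\le\Big(\sum_{i,j}|Y_{ij}|\frac{w_j}{w_i}\xi_i^2\Big)\Big(\sum_{i,j}|Y_{ij}|\zeta_j^2\Big)\le2 .$$
So $\tilde Y$ has operator norm at most $\sqrt2$.

We have $\tilde Y=\tilde R+AZ^{\mathsf T}$, where $A$ has rows $a_i/\sqrt{w_i}$ and $Z$ has rows $\sqrt{w_j}\,z_j$. Their Frobenius norms satisfy $\|A\|_F^2\le\sum_i\alpha_i$ and $\|Z\|_F^2\le2\sum_i\alpha_i$. Let $\Pi$ be the orthogonal projection onto the column space of $\tilde R$. Then
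$$\operatorname{tr}Y=\operatorname{tr}(\Pi\tilde Y)+\operatorname{tr}\big((I-\Pi)AZ^{\mathsf T}\big)\le\sqrt2\operatorname{rank}R+\sqrt2\sum_i\alpha_i .$$
Now let each $\alpha_i$ decrease to $\|a_i\|$. $\square$

**Lemma 5.3.** Consider a point of $\mathcal Q$ with $y(\mu)=0$ and $\rho:=v(\mu)-\theta>0$. Let $k\ge1$ and $\delta>0$ be real numbers, and let $V$ be a linear subspace with
$$\dim V\le k,\qquad\sum_l\mu_l\operatorname{dist}(p_l,V)\le\delta .$$
Then the set $S=\{j:\|p_j\|^2+\rho\ge(\delta/k)^2\}$ has fewer than $15tk$ elements.

*Proof.* Put $\eta=\delta/k$. Since $y(\mu)=0$, we have $f_j=\|p_j\|^2+\rho>0$. Constraint (3) therefore implies
$$2X_{jj}\ge f_j>0\qquad\text{and}\qquad\sum_i|X_{ij}|\le2tX_{jj}.$$
Define $Y_{ij}=X_{ij}/(2tX_{jj})$ for $i,j\in S$. The columns of $Y$ have $\ell_1$ norm at most $1$, and $\operatorname{tr}Y=|S|/(2t)$.

Write $\sum_l\mu^i_lp_l=s_i+s_i^\perp$ with $s_i\in V$ and $s_i^\perp\perp V$. By (2),
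$$\sum_i\|s_i^\perp\|\le\sum_{i,l}\mu^i_l\operatorname{dist}(p_l,V)\le t\delta.$$
Expanding the squared distances gives
$$X_{ij}=\Big(\sum_l\mu^i_l\|p_l\|^2-\theta_i\Big)+\Big(\sum_l\mu^i_l\Big)\|p_j\|^2-2\langle s_i,p_j\rangle-2\langle s_i^\perp,p_j\rangle .$$
The first three terms form a matrix of rank at most $k+2\le3k$. Hence $Y_{ij}=R_{ij}+\langle a_i,z_j\rangle$, where $\operatorname{rank}R\le3k$ and
$$a_i=-\frac{2s_i^\perp}{t\eta},\qquad z_j=\frac{\eta\,p_j}{2X_{jj}} .$$
We have $\sum_i\|a_i\|\le2k$. For $j\in S$ we have $\|z_j\|\le\eta\sqrt{f_j}/f_j\le1$. Lemma 5.2 gives $|S|\le2t\cdot\sqrt2\cdot5k<15tk$. $\square$

Next, we iterate this statement.

**Lemma 5.4.** If $n\ge15t$, every point of $\mathcal Q$ satisfies $(1-\varepsilon)v(\mu)-\theta\le0$.

*Proof.* Translate so that $y(\mu)=0$. Write $v=v(\mu)$ and $\rho=v-\theta$. We must show $\rho\le\varepsilon v$, so we may assume $\rho>0$. Then $v>0$ as well.

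Let $b=15t$ and $h=\lfloor\log_bn\rfloor\ge1$. For $0\le j\le h$, put $k_j=n/b^j\ge1$. Set $\delta_h=\sqrt v$ and $\delta_{j-1}=\delta_j/k_j$. For $j=h,\dots,1$, we construct a subspace $V_j$ with
$$\dim V_j\le k_j,\qquad\sum_l\mu_l\operatorname{dist}(p_l,V_j)\le\delta_j .$$

By Cauchy–Schwarz, $V_h=\{0\}$ qualifies. Given $V_j$, Lemma 5.3 yields a set $S_j$ of fewer than $bk_j=k_{j-1}$ indices such that
$$\|p_l\|^2+\rho<\delta_{j-1}^2\quad\text{for all }l\notin S_j .$$
Let $V_{j-1}$ be the span of the inputs indexed by $S_j$. These inputs lie in $V_{j-1}$, and all others are within $\delta_{j-1}$ of the origin. So $V_{j-1}$ qualifies.

In the last step, $|S_1|<k_0=n$. Any index outside $S_1$ shows that
$$\rho<\delta_0^2=\frac v{(k_1\cdots k_h)^2}=\varepsilon v.\qquad\square$$

**Theorem 5.5.** For all $n>2t$ and all $d$, Algorithm 1 runs in polynomial time and satisfies $c$-MEB validity with
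$$c^2=1+\min\{1,\,3\Phi(n,15t)\}.$$
If $n\ge15t$, then $c^2\le1+3(15t/n)^{\log n/\log(15t)}$.

*Proof.* For $\varepsilon>1/3$, the first claim is Lemma 5.1. Assume $\varepsilon\le1/3$, which implies $n>15t$.

We first show that every candidate ball gives a point of $\mathcal Q$. Let the ball have center $o$ and radius $r$. By Fact 3.2, there is a distribution $\nu$ on inputs on its boundary with $y(\nu)=o$. Take $(\mu,\theta)=(\nu,2r^2)$. Then $f_j=\|p_j-o\|^2-r^2$, so the set $F=\{j:f_j>0\}$ has at most $t$ elements.

Let $(\mu^i,\theta_i)$ be $(\nu,2r^2)$ for $i\in F$ and zero otherwise. Then (2) holds. Moreover, $X_{ij}$ equals $f_j$ for $i\in F$ and $0$ otherwise. This gives $2X_{jj}-f_j=|f_j|$ and $\sum_i|X_{ij}|\le t|f_j|$, which is (3).

In particular, the quadratic program is feasible. By Lemma 5.4, its value $G$ is at most $0$. Its maximum is therefore attained, and a maximizer $(\mu,\theta,\dots)$ can be computed in polynomial time [10].

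Translate so that the output $y(\mu)$ is $0$. Move a fraction $s\in(0,1)$ of the way from the maximizer to the point of $\mathcal Q$ given by the candidate ball. Since $\sum_l\nu_l\|p_l\|^2=\|o\|^2+r^2$, the objective becomes
$$(1-s)G+s\big[(1-\varepsilon)(\|o\|^2+r^2)-2r^2\big]-(1-\varepsilon)s^2\|o\|^2 .$$
This is at most $G$ for every $s$. Letting $s\to0$ shows that the bracket is at most $G\le0$. Therefore
$$\|o\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\,r^2\le(1+3\varepsilon)\,r^2 .$$

For the last claim, let $b=15t$, $x=\log_bn$ and $h=\lfloor x\rfloor$. Then
$$-\log_b\Phi(n,b)=2\sum_{j=1}^h(x-j)=x(x-1)+(x-h)(h+1-x)\ge x(x-1).$$
Hence $\Phi(n,b)\le(b/n)^x$. $\square$

## 6 Existing algorithms and the optimal factor

We now combine the upper and lower bounds. The MinMax-MEB rule of [1], run over all candidate sets, attains $c^*$ by definition. The following result therefore also determines its worst-case rate.

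**Corollary 6.1.** Let $t\ge400$, $n>2t$ and $d\ge110n/t$. Then
$$c^*(n,t,d)=1+(t/n)^{\Theta(\log n/\log t)},$$
with absolute implied constants. Moreover, for every fixed integer $h\ge1$, all sufficiently large $t$ and $t^h\le n\le t^{h+1}$,
$$c^*(n,t,d)=1+\Theta\Big(\frac{t^{h(h+1)}}{n^{2h}}\Big),$$
with implied constants depending only on $h$. Algorithm 1 attains both rates.

*Proof.* For $1\le c\le\sqrt2$ we have $(c^2-1)/3\le c-1\le(c^2-1)/2$.

The first lower bound follows from Theorem 4.2, since $t/n<1/2$ allows constant factors to be absorbed in the exponent. For the upper bound, suppose first that $n/t\ge45^2$. Then $x=\log n/\log(15t)\ge1$, and Theorem 5.5 gives
$$c^2-1\le(45t/n)^x\le(t/n)^{x/2}\le(t/n)^{\log n/(4\log t)}.$$
If $n/t<45^2$, both $n/t$ and $\log n/\log t$ are bounded, and $c-1\le1/2$ suffices.

For the second statement, $t\ge10\ln^2n$ holds once $t$ is large. For any constant $\lambda>0$ and large $t$, only the first $h+1$ factors of $\Phi(n,\lambda t)$ can differ from $1$. So $\Phi(n,\lambda t)$ is within a constant factor of $\Phi(n,t)=t^{h(h+1)}/n^{2h}$. Now apply Theorems 4.3 and 5.5. $\square$

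Finally, a better analysis of the geometric median could not give these rates for $h\ge2$ and $n/t^2\to\infty$.

**Theorem 6.2.** For $t\ge3$, $n>2t$ and $d\ge2$, the geometric median does not satisfy $c$-MEB validity if $c^2<1+(t-2)^2/n^2$.

*Proof.* Choose $e\in\{1,2\}$ so that $n-t-e$ is even. Let $s=(t-e)/(n-t-e)\in(0,1)$ and $D=(1-s^2)^{-1/2}$.

Consider the unit disc centered at $(0,D)$. Place $e$ honest inputs at $(0,D+1)$. Place $(n-t-e)/2$ honest inputs at each of the two points where a line through the origin touches the disc. By Fact 3.2, this disc is the honest MEB. Place the $t$ Byzantine inputs at $(0,-1)$.

The unit vectors from the origin to the tangent points are $(\pm1/D,s)$. Hence the unit vectors to all $n$ inputs sum to zero. The inputs are not collinear, so the origin is their unique geometric median. Its squared distance from the center is $D^2\ge1+s^2\ge1+(t-2)^2/n^2$. $\square$

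## 7 Conclusion

**Summary.** In high dimension, the relaxation that MEB validity requires is $1+(t/n)^{\Theta(\log n/\log t)}$. When $n$ is polynomial in $t$, we determined $c^*-1$ up to a constant factor. Our upper bound improves the order of the previously known guarantees whenever $t=o(\sqrt n)$. It is attained by solving one convex quadratic program, without enumerating subsets.

**Limitations.** We did not optimize constants. For $n$ close to $2t$, our rule achieves $\sqrt2$ in polynomial time but does not lower the numerical bound of [1]. For $n=O(t^2)$, our upper bound has the previously known order, and the new part is its tightness.

The lower bounds require $t\ge400$. For $t<10\ln^2n$, they match the upper bound only up to a constant factor in the exponent. Finally, the quadratic program has $O(n^2)$ variables, and it remains open whether the same rates can be reached in nearly linear time.
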